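# The Value of a Pool of Data Sources with Permuted Attributes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ben-David, Gehrke and Schuller showed that the side lengths of a rectangle can be learned from a pool of databases distorted by unknown shifts. They asked how far this extends to noisy labels and to other transformations, and named the reordering of attributes as a typical transformation.

We show that reordering removes almost all of the benefit of pooling. Consider $n$ databases, each with $m\ge2$ entries in $\mathbb R^d$, where $d$ is large. With shifts alone and noiseless labels, the optimal error is of order $d/(m\sqrt n)$. If attributes may also be permuted, it is of order $d/(m\log d)$ for every polynomially bounded $n\ge d^5$. If the labels may moreover be noisy, the optimal excess error is of order $\sqrt{d/m}$ for all $n\le 2^{cd}$, so exponentially many databases do no better than one, up to a constant factor. All rates are capped at 1, and the lower bounds hold for every learning algorithm.

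## 1. INTRODUCTION

Pooling is attractive when each source is too small to be useful by itself. Suppose that many clinics record the same measurements, and that a patient is healthy when every measurement lies in its normal range. Each clinic calibrates its instruments differently and sees few patients. One may still hope to learn the widths of the normal ranges from all the clinics together.

Ben-David, Gehrke and Schuller [7] formalized this problem. For rectangles and unknown shifts, they bounded the probability of error above $\epsilon$ by $d(2(1-\epsilon/2d)^m)^n$. They interpreted this to mean that, after an "orientation constant" is paid in each database, entries are as useful as undistorted ones. They then asked to what extent such performance survives nondeterministic labels and other families of transformations.

Their bound is informative only once $m$ is of order $d/\epsilon$, and at that size one database already suffices for constant confidence. We study how much smaller the databases can be when there are many of them. The answer changes sharply if the clinics also fail to agree on which column holds which measurement.

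### 1.1 Our Model

We use the model of [7]. Let $\mathbb H$ be the class of closed, bounded, axis-aligned rectangles in $\mathbb R^d$, with sides of length zero allowed. For a distribution $P$ on $\mathbb R^d\times\{0,1\}$, let $Er^P(h)$ be the classification error of $h$. We call $P$ *noiseless* if some rectangle has error zero. In the *agnostic* setting, $P$ is arbitrary.

Database $D_i$ is formed by drawing $m$ independent entries from $P$ and applying a fixed unknown schema $f_i$ to their points. The schemas are either all shifts, or all compositions of a shift and a permutation of the attributes.

As in Section 2 of [7], the learner outputs a *shape*, that is, an equivalence class of rectangles under the schemas. A shape is a vector of side lengths in the first case and a multiset of side lengths in the second. The *excess error* of a shape $H$ is
$$\inf_{h\in H}Er^P(h)-\inf_{h\in\mathbb H}Er^P(h).$$
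Placing the shape is free, so our lower bounds also apply to learners that must output a rectangle for one of the databases.

The *optimal error* is the infimum of the $\epsilon$ for which some randomized learner has excess error at most $\epsilon$ with probability at least $2/3$, for all allowed $P,f_1,\dots,f_n$. We denote it by

- $\varepsilon_{\rm sh}$ for shifts and noiseless $P$;
- $\varepsilon_{\rm perm}$ for shifts with permutations and noiseless $P$;
- $\varepsilon_{\rm ag}$ for shifts with permutations and arbitrary $P$.

Each is nonincreasing in $m$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Logarithms are natural unless marked otherwise.

### 1.2 Results

We determine the following rates up to constant factors. Each is capped at 1, and $m\ge2$.

| Schemas | Labels | Optimal error | Range |
|---|---|---|---|
| shifts | noiseless | $d/(m\sqrt n)$ | all $d,n$ |
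| shifts, permutations | noiseless | $d/(m\log d)$ | $d^5\le n\le d^A$, $A$ fixed, $d$ large |
| shifts, permutations | arbitrary | $\sqrt{d/m}$ | $n\le2^{cd}$, $d$ large |

The constants in the second row depend on $A$. With known schemas the pool would be a single sample of size $nm$. In the three rows it is worth $m\sqrt n$, $m\log d$ and $m$ entries.

We also compare the settings when $n$ is unlimited. For noiseless labels, two entries per database suffice under shifts, and $O(\sqrt{d/\epsilon})$ suffice under permutations. For noisy labels and permutations, $\Omega(d)$ entries are needed even for a small constant excess error.

Section 2 settles the original example. Section 3 collects standard tools. Sections 4 and 5 treat permuted attributes with and without noise. Section 6 discusses related work, and Section 7 states what remains open.

## 2. THE RATE FOR SHIFTED DATA SETS

The *range* of an attribute in a sample is the largest difference between its values on positive entries. It is zero if there are fewer than two positive entries. The algorithm of [7] outputs, for each attribute, its largest range in any database. We begin with a description of ranges that will be used again in Section 5.

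Fix a noiseless $P$ and a target rectangle with sides $I_j$ of length $w_j$. For $0\le t\le w_j$, let
$$L_j(t)=\inf\{P(y=1,\ x_j\notin I): I\subseteq I_j\text{ a closed interval of length }t\}.$$
This function is nonincreasing. If $r_j\le w_j$ for all $j$, then placing the sides inside those of the target shows that the shape $r$ has error at most $\sum_jL_j(r_j)$.

On the triangle $\Delta=\{\alpha,\beta>0,\ \alpha+\beta<1\}$, define for $k\ge2$ the probability density
$$\rho_k(\alpha,\beta)=k(k-1)(1-\alpha-\beta)^{k-2}.$$

**Lemma 2.1.** *There is a function $W_j:\Delta\to[0,w_j]$ with $L_j(W_j(\alpha,\beta))\le\alpha+\beta$ such that, for every $k\ge2$, the range of attribute $j$ in $k$ entries has the law of $W_j$ under $\rho_k$.*

PROOF. Let $\pi=P(y=1)$. Generate the label and attribute $j$ from a uniform $U\in(0,1)$: the entry is positive with value $\xi(U)$ if $U<\pi$, where $\xi$ is the nondecreasing quantile function of the positive part. Put $W_j=\xi(\pi-\beta)-\xi(\alpha)$ if $\alpha+\beta<\pi$, and $W_j=0$ otherwise. In the first case, the interval $[\xi(\alpha),\xi(\pi-\beta)]$ loses mass at most $\alpha+\beta$. In the second, any interval loses at most $\pi\le\alpha+\beta$.

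Suppose the extreme positive entries have $U=\alpha$ and $U=\pi-\beta$. Every other entry must be negative or lie between them, which has probability $1-\alpha-\beta$. So $(\alpha,\beta)$ has density $\rho_k$ on $\alpha+\beta<\pi$. The remaining probability corresponds to range zero. □

**Theorem 2.2.** *For all $d,n\ge1$ and $m\ge2$,*
$$\varepsilon_{\rm sh}=\Theta\big(\min\{1,d/(m\sqrt n)\}\big).$$

PROOF. Under $\rho_m$, the probability that $\alpha+\beta>s$ is $(1-s)^{m-1}(1+(m-1)s)$. The algorithm of [7] therefore satisfies
$$\mathbb E L_j(r_j)\le\frac1{m-1}\int_0^\infty\big((1+x)e^{-x}\big)^n\,dx\le\frac C{m\sqrt n}.$$
Summing over $j$ and applying Markov's inequality gives the upper bound.

For the lower bound, let $p=\min\{1/(8d),1/(10m\sqrt n)\}$ and $\delta=1/(20n(m+1))$. For $\theta\in\{0,1\}^d$, the target is $\prod_j[0,w_j]$ with $w_j=1+\theta_j\delta$. An entry starts as a uniform point of $[0,1]^d$. With probability $4dp$, one uniformly chosen coordinate $j$ is then replaced by one of four equally likely values: the *left* values $0,-\delta/4$ or the *right* values $w_j,w_j+\delta/4$. Draw the shifts independently and uniformly from $[0,1]^d$.

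Compare two vectors $\theta$ that differ only at $j$. If a database has no right value in coordinate $j$, the change has no effect. If it has no left value there, the change amounts to moving the shift by $\delta$ and the unreplaced values by $-\delta$. This costs at most $(m+1)\delta$ in total variation. Both kinds of value occur with probability at most $4m^2p^2$. Hence the two pools are within total variation $1/10$.

For uniform $\theta$, each guess $\hat\theta_j=\mathbf 1[r_j\ge1+\delta/2]$ is thus wrong with probability at least $0.45$. With probability greater than $1/3$, at least $d/10$ guesses are wrong.

A rectangle covering less than half of $[0,1]^d$ has error at least $1/4$. For any other rectangle, each wrong guess forces side $j$ to miss a positive replacement value or to contain a negative one, at cost at least $p/2$. In either case the error is at least $dp/20$. □

## 3. BACKGROUND

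The remaining lower bounds use Le Cam's two-point method.

**Lemma 3.1.** *Suppose no shape has excess error below $\epsilon$ for both of two allowed distributions $P,Q$. Suppose also that, for some distribution of the schema, the laws of one database under $P$ and $Q$ are within total variation $1/(4n)$. Then the optimal error is at least $\epsilon$.*

PROOF. Draw the schemas independently. The two pools are within total variation $1/4$. A better learner would land in two disjoint sets of shapes, each with probability at least $2/3$ under its own distribution, which is impossible. □

We use three published results.

**Theorem 3.2** (see [3]). *On a class of VC-dimension $D$, empirical risk minimization from $m$ examples has excess error at most $C\sqrt{D/m}$ with probability at least $2/3$. For rectangles, $D=2d$.*

**Theorem 3.3** (Gallager [12]). *There is $\kappa>0$ such that, for every large multiple $M$ of 6, some $M\times(M/2)$ matrix $A$ over $\mathbb F_2$ has three ones in each row and six in each column, and every nonzero $\chi$ with $A^{\mathsf T}\chi=0$ has more than $\kappa M$ ones.*

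**Theorem 3.4** (Dvoretzky–Kiefer–Wolfowitz, see [16]). *The empirical distribution function of $n$ independent copies of a real random variable has expected uniform error at most $2/\sqrt n$.*

Call a side *long* if its length is at least 2, and *short* otherwise. A long side containing $0$ contains at least one of $\pm1$. A short side contains at most one of them. We write $\mathbf e_j$ for the unit vectors.

## 4. PERMUTED ATTRIBUTES IN THE AGNOSTIC SETTING

**Theorem 4.1.** *Let $d$ be sufficiently large. For all $m\ge1$ and $n\le2^{cd}$,*
$$\varepsilon_{\rm ag}=\Theta\big(\min\{1,\sqrt{d/m}\}\big).$$
*If $m\le cd$, then $\varepsilon_{\rm ag}\ge c$ for every $n$.*

We encode a system of parity equations so that the best number of long sides is the number of equations that can be satisfied together. Permuting the attributes then hides whether the system is satisfiable. The graph below is that of Feige et al. [10], and the hiding principle goes back to Cai, Fürer and Immerman [9].

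PROOF. The upper bound is Theorem 3.2 applied to one database.

*The distributions.* Let $M$ be the largest multiple of 6 with $8M\le d$, and take $A$ from Theorem 3.3. For $b\in\mathbb F_2^M$, let $\alpha_b$ be the largest number of equations of $Ax=b$ that can be satisfied together. Then $\alpha_0=M$, and always $\alpha_b\ge M/2$. A Hamming ball of radius $M/10$ has at most $2^{0.47M}$ points, and the image of $A$ has at most $2^{M/2}$. So some $b^*$ has $\alpha_{b^*}\le0.9M$.

Form a graph on the $8M$ pairs $(q,a)$, where $q$ is an equation and $a$ is an assignment to its three variables. Join two pairs if they disagree on a shared variable. Degrees are at most 127, so the edge set $E$ has size at most $508M$. Give each vertex an attribute. The remaining attributes, fewer than 48, are always zero.

Put $\sigma_b(q,a)=(-1)^{|a|+b_q}$, where $|a|$ counts ones, and call a vertex *good* if $\sigma_b=1$. The largest independent set of good vertices has size $\alpha_b$.

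For $0<\eta\le1/512$, let $P_b$ produce each of the following with probability $1/2$, using independent fair signs:

- the point $\pm\mathbf e_v$ for a uniform vertex $v$, labeled 1 with probability $(1+\eta\sigma_b(v))/2$;
- the point $\pm\mathbf e_u\pm\mathbf e_v$ for a uniform edge $uv$, labeled 0.

*No shape suits both $P_0$ and $P_{b^*}$.* Define the gain of a rectangle over the constant prediction 0 by
$$G_b(h)=\frac{16M}\eta\big(P_b(y=1)-Er^{P_b}(h)\big).$$
If $h$ misses the origin, one of its sides misses 0, and $G_b(h)\le1$. Otherwise let $s_v\in\{0,\frac12,1\}$ be the fraction of $\{-1,1\}$ covered by side $v$. Then
$$G_b(h)=\sum_v\sigma_b(v)s_v-\lambda\sum_{uv\in E}s_us_v,\qquad\lambda=\frac{8M}{\eta|E|}\ge8 .$$
In particular, gain $\alpha_b$ is attainable.

Let $I=\{v:s_v>0\}$. If $v\in I$ is not good, or has a neighbor in $I$, then setting $s_v=0$ increases the displayed expression by at least $1/2$. Repeating this leaves an independent set $I_0$ of good vertices, and
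$$G_b(h)\le\sum_{v\in I_0}s_v-\tfrac12(|I|-|I_0|).$$
Suppose $h$ has $k$ long sides. Then $|I|\ge k-48$, and at most $k$ vertices have $s_v=1$. Therefore
$$\alpha_0-G_0(h)\ge\frac{M-k}2,\qquad\alpha_{b^*}-G_{b^*}(h)\ge\frac{k-48-0.9M}2.$$
For large $M$, one of the two right-hand sides exceeds $M/50$. Since $k$ depends only on the shape, every shape has excess error at least $\eta/800$ for $P_0$ or for $P_{b^*}$.

*The databases are nearly indistinguishable.* For $x\in\mathbb F_2^{M/2}$, the permutation $(q,a)\mapsto(q,a+x|_q)$ preserves the graph and takes $P_b$ to $P_{b+Ax}$. Use it as the schema, with $x$ uniform.

Let $P_*$ be the distribution obtained by setting $\eta=0$. If entry $i$ comes from vertex $(q_i,a_i)$ and has label $y_i$, put $\tau_i=(2y_i-1)(-1)^{|a_i|}$. If it comes from an edge, put $\tau_i=0$ and $q_i=1$. The density of a database with respect to $P_*^m$ is
$$\mathcal L_b=\mathbb E_x\prod_{i=1}^m\big(1+\eta\tau_i(-1)^{(b+Ax)_{q_i}}\big)
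=\sum_{S\subseteq[m]}\eta^{|S|}(-1)^{\langle b,\chi_S\rangle}\mathbf 1[A^{\mathsf T}\chi_S=0]\prod_{i\in S}\tau_i .$$
Here $\chi_S\in\mathbb F_2^M$ marks the equations occurring an odd number of times among the $q_i$, $i\in S$.

A term survives in $\mathcal L_0-\mathcal L_{b^*}$ only if $\chi_S\ne0$ and $A^{\mathsf T}\chi_S=0$, which forces $|S|>\kappa M$. If $m\le\kappa M$, the two laws are therefore equal, and we take $\eta=1/512$.

In general, take $\eta^2=\min\{512^{-2},\kappa M/(2em)\}$. Given the unlabeled points, the $\tau_i$ are independent and symmetric under $P_*^m$, so the terms are orthogonal. Thus
$$\|\mathcal L_0-\mathcal L_{b^*}\|_2^2\le4\sum_{j>\kappa M}\binom mj\eta^{2j}\le4\sum_{j>\kappa M}2^{-j}\le8\cdot2^{-\kappa M}.$$
The total variation distance is at most $2\cdot2^{-\kappa M/2}$. Lemma 3.1 gives both lower bounds. □

## 5. PERMUTED ATTRIBUTES WITHOUT NOISE

Without noise, the difficulty is to count the attributes whose extreme values are rare. The learner cannot tell whether rare values in different databases belong to the same attribute. We prepare the lower bound in Section 5.1 and the algorithm in Section 5.2.

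### 5.1 Hiding a Count

We need two lists of different lengths with exactly equal power sums. The first lemma, a classical way of placing zeros on the unit circle, corrects small discrepancies.

**Lemma 5.1.** *If real numbers $u_1,\dots,u_K$ satisfy $\sum_j|u_j|/j\le1/2$, there are $2K+1$ angles $\theta$ with $\sum_\theta\cos j\theta=u_j$ for $1\le j\le K$.*

PROOF. Let $V$ be the degree-$K$ Taylor polynomial of $\exp(-\sum_ju_jz^j/j)$. The coefficients of $V-1$ have absolute sum at most $e^{1/2}-1<1$, so $V$ has no zero in the closed unit disc. By the maximum principle, $|z^KV(1/z)|\le|V(z)|$ there.

Hence $\Psi(z)=V(z)+z^{2K+1}V(1/z)$ has no zero in the open disc. As $\Psi(z)=z^{2K+1}\Psi(1/z)$, it has none outside the closed disc either. Write $\Psi=\prod_\theta(1-e^{\mathrm i\theta}z)$ and compare $\log\Psi$ with $\log V$ through order $K$. □

**Lemma 5.2.** *For every large integer $K$ there are lists $x,x'$ of numbers in $[0,1]$, of lengths $\ell-a$ and $\ell$, such that:*

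1. *their power sums of degrees $1,\dots,K$ agree;*
2. *$cK^5\le a\le\ell\le CK^5$, and each list has sum at most $C\ell/K^2$;*
3. *at most $a/4$ members of $x'$ are below $1/(5K^2)$.*

PROOF. Fix a smooth, even, $2\pi$-periodic function $1+\sum_{i\ge1}\gamma_i\cos it$ that vanishes on $[-1,1]$. Its coefficients decay faster than any power of $i$. For $i\le K$, let $n_i$ be $K^5\gamma_i$ rounded toward zero. For large $K$,
$$\Big|K^5+\sum_{i\le K}n_i\cos it\Big|\le2K\qquad(|t|\le1).\tag{1}$$
An angle $\theta$ will stand for the number $\sin^2(\theta/2)$. Put $|n_i|$ copies of the angle $i/K$ into $x$ if $n_i>0$, and into $x'$ if $n_i<0$. By (1), the difference of lengths $a=-\sum_in_i$ is within $2K$ of $K^5$. Also by (1), the discrepancies
$$\beta_j=\sum_in_i(1-\cos(ij/K)),\qquad1\le j\le K,$$
have absolute value at most $4K$.

Let $R=8K^2$. Add to $x$ a total of $R$ copies of the angles from Lemma 5.1 with $u_j=0$. Add to $x'$ a total of $R$ copies of those with $u_j=-\beta_j/R$. The sums of $1-\cos j\theta$ over the two lists now agree for $j\le K$. This function is a polynomial of degree $j$ in $\sin^2(\theta/2)$ with no constant term, which proves property 1.

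Each list gained at most $24K^3\le a/4$ members, and its other members are at least $\sin^2(1/2K)\ge1/(5K^2)$. Its length is at most $\sum_i|n_i|+24K^3\le CK^5$. Its sum is at most $\sum_i|n_i|i^2/K^2+24K^3\le CK^3$. □

The *fingerprint* of a list of counts records, for each $t\ge1$, how many counts equal $t$. We next show that a common background of counts makes the two lists give exponentially close fingerprints.

**Lemma 5.3.** *Let $\Lambda\ge1$, let $B=\lceil e^{36\Lambda}\rceil$, and let $\ell\le e^\Lambda$ be a positive integer. Take two lists in $[0,1]$ of length at most $\ell$ whose first $K$ power sums agree, and append $B\ell$ ones to each. For every member $u$, draw an independent Poisson count of mean $\Lambda u$. The two fingerprints are within total variation $e^42^{-K-1}$.*

PROOF. We work with absolutely summable power series in $z_1,z_2,\dots$. The norm $\|\cdot\|$ is the sum of the absolute coefficients, and it is submultiplicative. For complex $w$, put
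$$\phi(w)=1+\sum_{t\ge1}e^{-w}\frac{w^t}{t!}(z_t-1).$$
A fingerprint has probability generating function $\prod_u\phi(\Lambda u)$. Let $F=\phi(\Lambda)^B$ and $T=\lceil9\Lambda\rceil$.

A Poisson variable of mean $\Lambda$ takes each value $0,\dots,T$ with probability at least $e^{-\Lambda}(\Lambda/T)^T\ge p:=e^{-25\Lambda}$. So for $1\le t\le T$ we can write $\phi(\Lambda)=2p\frac{1+z_t}2+(1-2p)\psi$ with $\|\psi\|=1$. The bound on central binomial coefficients gives
$$\big\|\big(\tfrac{1+z_t}2\big)^N(z_t-1)\big\|\le2/\sqrt{N+1}.$$
For $N\sim{\rm Bin}(B,2p)$ we have $\mathbb E(N+1)^{-1}\le1/(2pB)$. Expanding $F$ and using Jensen's inequality therefore gives $\|F(z_t-1)\|\le2e^{-5\Lambda}$.

For $|w|\le2\Lambda$, the numbers $|e^{-w}w^t/t!|$ have sum at most $e^{4\Lambda}$. Those with $t>T$ have sum at most $e^{2\Lambda+2e\Lambda-T}\le e^{-\Lambda}$. Consequently
$$\|F\phi(w)\|\le1+4e^{-\Lambda}\le1+4/\ell .$$
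Pad the original lists $x,x'$ with zeros to length $\ell$, and consider the entire function
$$G(s)=\prod_{j\le\ell}\big(F\phi(s\Lambda x_j)\big)-\prod_{j\le\ell}\big(F\phi(s\Lambda x'_j)\big).$$
Its norm is at most $2e^4$ on $|s|\le2$. In each product, the coefficient of $s^i$ is a symmetric polynomial of degree $i$ in the list. By Newton's identities, these coefficients agree for $i\le K$. The maximum principle for $G(s)/s^{K+1}$ gives $\|G(1)\|\le e^42^{-K}$. The total variation distance is $\|G(1)\|/2$. □

### 5.2 Extrapolating Ranges

A signed combination of ranges of subsamples can imitate the range of a larger sample.

**Lemma 5.4.** *For integers $k\ge1$ and $m\ge16k$, there are integers $m_i\in[2,m]$ and reals $\lambda_i$ with $\sum_i|\lambda_i|\le C^k$ such that $\rho=\sum_i\lambda_i\rho_{m_i}$ is a probability density and $\mathbb E_\rho(\alpha+\beta)^4\le C/(mk)^4$.*

PROOF. Define the Fejér polynomial $J$, of degree $k-1$, by $J(\cos^2\varphi)=(\sin k\varphi/(k\sin\varphi))^2$. On $[0,1]$ it satisfies $0\le J(y)\le\min\{1,k^{-2}(1-y)^{-1}\}$, and $J(y)\ge1/4$ when $1-y\le k^{-2}$. Write $q(y)=yJ(y)^7=\sum_{i=1}^{7k}q_iy^i$. The Chebyshev recurrence gives $\sum_i|q_i|\le3^{14k}$.

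Let $g=\lfloor(m-2)/(7k)\rfloor$, $\tau=1/(gk^2)\le16/(mk)$, and $f(s)=q((1-s)^g)$. Then $f\ge c$ on $[0,\tau/2]$. Since $1-(1-s)^g\ge\frac12\min\{gs,1\}$ and $(1-s)^g\le e^{-gs}$, we also have $0\le f(s)\le C\min\{1,(\tau/s)^7\}$. Thus
$$Z:=\int_0^1sf(s)\,ds\ge c\tau^2,\qquad\int_0^1s^5f(s)\,ds\le C\tau^6.$$
Take $\rho=f(\alpha+\beta)/Z$. It has the stated form with $m_i=gi+2$ and $\lambda_i=q_i/(Zm_i(m_i-1))$, and $|\lambda_i|\le Ck^4|q_i|$. □

The algorithm will estimate only the sum of the $d$ extrapolated distribution functions. From this sum it must choose $d$ lengths that can be matched to the attributes, with none too long and few much too short. The next lemma shows that equally spaced quantiles with a random offset do this.

**Lemma 5.5.** *Let probability measures $\mu_1,\dots,\mu_d$ sum to Lebesgue measure on $[0,d]$. Let $M_j$ be their distribution functions, and let $b_j\le d$ satisfy $M_j(b_j)=1$. For each $u\in(0,1)$ there is a bijection $j\mapsto z_j$ onto the grid $\{u,u+1,\dots,u+d-1\}$ with $z_j\le b_j$. The least value $\mathcal C(u)$ of $\sum_jM_j(z_j)^{-1/4}$ over such bijections satisfies $\int_0^1\mathcal C(u)\,du\le Cd$.*

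PROOF. For real $z$ and an integer $\ell\ge0$, let
$$J_\ell(z)=\{j:M_j(z)<1/2,\ b_j<z+\ell+1\}.$$
The mass above $z$ of the members of this set fits in an interval shorter than $\ell+1$. Hence
$$|J_\ell(z)|-\sum_{j\in J_\ell(z)}M_j(z)<\ell+1.\tag{2}$$
Call $J_\ell(z)$ *tight* if it has exactly $\ell+1$ members. These sets are nested in $\ell$. Let $J^*(z)$ be the smallest tight one, and put $\Gamma(z)=\sum_{j\in J^*(z)}M_j(z)$, which is positive by (2). If none is tight, put $J^*(z)=\emptyset$ and $\Gamma(z)=\infty$.

*Step 1: $\Gamma$ is rarely small.* Fix $0<\gamma\le1/2$. Let $\omega$ be the sum of the restrictions of $\mu_j$ to $\{M_j\le3\gamma\}$. Its mass is at most $3\gamma d$.

Suppose $\Gamma(z)\le\gamma$ and $J^*(z)=J_\ell(z)$. The members of this set put mass at least $\ell+1-\gamma$ in $[z,z+\ell+1]$, hence at least $\gamma$ in $[z,z+2\gamma]$. Each $M_j$ is 1-Lipschitz, so their distribution functions are at most $3\gamma$ on the latter interval. Thus $\omega([z,z+2\gamma])\ge\gamma$.

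Integrating over $z$ shows that $\{\Gamma\le\gamma\}$ has measure at most $6\gamma d$. Therefore
$$\int_0^d\Gamma(z)^{-1/2}dz\le Cd.\tag{3}$$

*Step 2: a fractional matching.* Split each $j$ into pieces $(j,v)$, $0<v<1$. *Release* a piece at the first grid point $z$ at which either

(a) $v\le2M_j(z)$, or

(b) $j\in J^*(z)$ and $v\le M_j(z)/\Gamma(z)$.

Allow the piece to use any grid point between its release and $b_j$. Each grid point has capacity 1.

The allowed sets are intervals of the grid, so Hall's condition reduces to the following statement. For $z$ on the grid or equal to $u-1$, and for $\ell\ge0$, the pieces with $b_j<z+\ell+1$ that are not released by $z$ have measure at most $\ell$. The case $\ell=0$ shows that almost every allowed set is nonempty.

All these pieces belong to $J=J_\ell(z)$. There are three cases.

- If $|J|\le\ell$, the statement is immediate. By (2), this covers $z=u-1$.
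- If $|J|=\ell+1$, then $J\supseteq J^*(z)$, and rule (b) has released measure at least 1.
- If $|J|\ge\ell+2$, rule (a) and (2) leave measure at most $|J|-2\sum_JM_j(z)<2\ell+2-|J|\le\ell$.

So a fractional perfect matching exists.

*Step 3: its cost.* A piece released at $z$ costs at most $M_j(z)^{-1/4}$. Under (a), this is at most $(v/2)^{-1/4}$. Under (b), it is at most $(v\Gamma(z))^{-1/4}\le v^{-1/2}+\Gamma(z)^{-1/2}$. Rule (b) releases measure at most 1 at each grid point. By the Birkhoff–von Neumann theorem,
$$\mathcal C(u)\le Cd+\sum_{i=0}^{d-1}\Gamma(u+i)^{-1/2}.$$
Integrate over $u$ and use (3). □

### 5.3 Main Results

**Theorem 5.6.** *If $d$ is sufficiently large and $n\le\exp(d^{1/600})$, then for every $m\ge1$,*
$$\varepsilon_{\rm perm}\ge c\min\Big\{1,\frac{d\log d}{m\log^2(nd)}\Big\}.$$

PROOF. Let $K=\lceil2\log_2(nd)\rceil$ and $\Lambda=(\log d)/100$. Take $x,x',a,\ell$ from Lemma 5.2 and $B$ from Lemma 5.3. Then $\ell\le e^\Lambda$ and $B\ell\le2d^{0.37}$.

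Put $g=\lfloor d/(4\ell)\rfloor$, so that $ga\ge cd$. Let $X$ consist of $g$ copies of $x$ together with $B\ell$ ones, and form $X'$ from $x'$ in the same way. Let $Y$ consist of $d-|X|-|X'|$ copies of $1/(5K^2)$. Assign one attribute to each member of these three lists.

If attribute $j$ has list value $u$, give each of the points $\pm\mathbf e_j$ probability $\Lambda u/(4m)$. The total is at most $C_1d\Lambda/(mK^2)$ for an absolute constant $C_1$. By monotonicity in $m$, it suffices to prove the theorem when $m\ge2C_1d\Lambda/K^2$. The total is then at most $1/2$. Put the remaining mass at the origin, with label 1.

Under $P$, the points belonging to $X$ and $Y$ are positive and those of $X'$ are negative. Under $Q$, the points of $X'$ and $Y$ are positive and those of $X$ are negative. Both distributions are noiseless: take side $[-1,1]$ on positive attributes and $\{0\}$ on negative ones.

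*No shape suits both.* A rectangle missing the origin has error at least $1/2$. Consider one that contains it, and let $k_0=|X|+|Y|$. If it has at least $k_0+ga/2$ long sides, then under $P$ at least $ga/2$ negative attributes have long sides. Otherwise, under $Q$ at least $ga/2$ positive attributes have short sides.

In either case these attributes lie in $X'\cup Y$, and each has a misclassified point. At most $ga/4$ of them have list value below $1/(5K^2)$. So the error is at least
$$\frac{ga}4\cdot\frac\Lambda{20mK^2}\ge\frac{c\,d\log d}{m\log^2(nd)}.$$

*The databases are nearly indistinguishable.* Use a uniformly random permutation as the schema. First let the database have a Poisson number of entries with mean $2m$. The attributes then receive independent Poisson counts with means $\Lambda u$.

The database can be generated from the fingerprints of the positive and negative attributes by a procedure common to $P$ and $Q$. One chooses distinct random attributes and fair signs, adds the entries at the origin, and orders the entries at random.

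In each of the two independent fingerprints, exchange the $g$ copies of $x$ and $x'$ one at a time. Lemma 5.3 bounds the total variation by $ge^42^{-K}\le1/(8n)$.

Finally, keep only the first $m$ entries. Fewer than $m$ are available with probability at most $e^{-m/4}$. Since $m\ge\sqrt d$, this adds at most $2e^{-m/4}\le1/(8n)$ to the distance. Lemma 3.1 completes the proof. □

**Algorithm.** Take $m_i,\lambda_i$ from Lemma 5.4. Let $N_{l,i}(t)$ be the number of attributes whose range in the first $m_i$ entries of $D_l$ is at most $t$. Form
$$\hat\Phi(t)=\frac1n\sum_{l=1}^n\sum_i\lambda_iN_{l,i}(t).$$
Draw $U$ uniformly from $(0,1)$, and output the side lengths
$$r_i=\min\{t\ge0:\hat\Phi(t)\ge U+i\},\qquad0\le i<d.$$
These exist because $\hat\Phi$ is a right-continuous step function that ends at $d$.

**Theorem 5.7.** *For $d,m\ge2$ and $n\ge d^5$,*
$$\varepsilon_{\rm perm}\le\frac{Cd}{m\min\{m,\log n\}}.$$

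PROOF. If $\min\{m,\log n\}$ is below a sufficiently large constant, use one database and Theorem 2.2. Otherwise run the algorithm with $k=\lfloor c\min\{m,\log n\}\rfloor$ for a small $c$.

Let $\nu_j$ be the law of $W_j$ under the density $\rho$ of Lemma 5.4. Let $\Phi$ be the distribution function of $\nu=\sum_j\nu_j$. By Lemma 2.1, $\mathbb E\hat\Phi=\Phi$.

Sorted ranges do not depend on the schema, so $\frac1n\sum_lN_{l,i}$ is a sum of $d$ empirical distribution functions. Put $\zeta=1/(100d)$. Theorem 3.4, together with $d^2\le n^{2/5}$ and the choice of $k$, gives
$$\mathbb E\|\hat\Phi-\Phi\|_\infty\le2C^kd/\sqrt n\le\zeta/20.$$

Let $\Phi^{-1}$ be the quantile function of $\nu$, and define
$$\mu_j(dz)=\frac{d\nu_j}{d\nu}(\Phi^{-1}(z))\,dz,\qquad b_j=\Phi(w_j).$$
The map $\Phi^{-1}$ carries $\mu_j$ to $\nu_j$, and the assumptions of Lemma 5.5 hold. Since $L_j$ is nonincreasing, for $0<z\le b_j$ we have
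$$M_j(z)\,L_j(\Phi^{-1}(z))^4\le\mathbb E_\rho L_j(W_j)^4\le C/(mk)^4.\tag{4}$$

Put $u=U-\zeta$. The following three events fail with total probability at most $0.05+0.03+0.1<1/3$:

- $\|\hat\Phi-\Phi\|_\infty\le\zeta$;
- $u>0$, and no $b_j$ lies in an interval $[u+i,u+i+2\zeta)$ with $i$ an integer;
- $\mathcal C(u)\le Cd$, when $u>0$.

Assume that all three hold, and take an optimal bijection from Lemma 5.5. Suppose $z_j=u+i$. Then $b_j\ge z_j+2\zeta$, so $\hat\Phi(w_j)\ge U+i$ and $r_i\le w_j$. Also $\Phi(r_i)\ge z_j$, so $r_i\ge\Phi^{-1}(z_j)$.

Give attribute $j$ the side $r_i$. By (4), the error is at most $C\,\mathcal C(u)/(mk)\le Cd/(mk)$. □

Together the two theorems determine the rate for polynomial pools.

**Corollary 5.8.** *Fix $A\ge5$. For all sufficiently large $d$, all $m\ge2$, and $d^5\le n\le d^A$,*
$$\varepsilon_{\rm perm}=\Theta_A\big(\min\{1,d/(m\log d)\}\big).$$

## 6. RELATED WORK

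The model and the rectangle problem come from [7], which builds on Baxter [5] and was continued by Ben-David and Schuller [6]. Later work shows that very small tasks can suffice for learning a shared representation in the realizable case [1, 2]. The upper bound in Theorem 2.2 is an instance of that phenomenon.

Lower bounds for multitask learning and meta-learning appear in [2, 5, 13, 14]. Those models let the task distributions differ in ways that are excluded here, where every source is a transformed copy of one distribution. We know of no earlier bounds specific to rectangles with permuted attributes.

Theorem 4.1 adapts ideas from the hardness of approximation and of graph isomorphism [9, 10]. Atserias and Dawar [4] use locally consistent parity systems to prove inapproximability for logics with counting. Our contribution is to obtain a gap between shapes of rectangles, with the optimal dependence on $m$ and an exponentially small statistical distance.

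The closest relatives of Section 5 concern estimating or testing the support size of a distribution [11, 17, 18, 19, 20]. Moment matching, Chebyshev-type estimators and the saving of a factor $\log d$ all originate there. Blais, Ferreira Pinto and Harms [8] transfer such lower bounds to the testing of concept classes.

Those results concern a single sample. Here the same list of probabilities is sampled under $n$ independent relabelings, so we need a distance of order $1/n$ between two fixed lists. Lemmas 5.2 and 5.3 provide it. Our upper bound must also handle dependent real-valued attributes and produce all $d$ lengths together, which is the role of Lemma 5.5. The device in Lemma 5.1 is familiar from para-orthogonal polynomials [15].

## 7. CONCLUSIONS

Learning the shape of a rectangle from many small databases depends on knowing which attribute is which. Under shifts alone, the algorithm of [7] is optimal up to a constant and gains a factor $\sqrt n$. Under permutations, in high dimension, a polynomial pool gains at most a factor of order $\log d$. With noisy labels, even $2^{cd}$ databases gain only a constant.

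Some ranges remain open. In the noiseless setting our bounds do not match for $n<d^5$ or for superpolynomial $n$. For $d^5\le n\le\exp(d^{1/600})$, they place the gain between orders $\log n$ and $\log^2n/\log d$. In the agnostic setting, we have not determined the rate when both $m>cd$ and $n>2^{cd}$.
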